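\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tmix}{t_{\rm mix}}

\title{Multilevel Likelihood-Informed Proposals from Unmixed Chains,
with Matching Lower Bounds for Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies how many Metropolis steps are needed to learn a
dimension-independent likelihood-informed (DILI) proposal without gradients.
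For linear Gaussian inverse problems with effective dimension $m\ge2$, noise
level $\gamma$ and squared truncation error decaying at rate $\alpha$, the
worst-case number of steps needed to find a prior-reversible Gaussian proposal
with warm-start mixing time $\cO(m)$ is of exact order $m\gamma^{-2/\alpha}$,
for small $\gamma$ and a sufficiently fine discretization. A multilevel
covariance estimator started from the prior attains this order. The lower bound
covers every adaptive procedure that sees accept/reject decisions, and exact
likelihood values can save at most a logarithmic factor. The upper bound rests on
an estimate for the empirical covariance of a stationary run that has not mixed.
That estimate assumes a negative log-likelihood which is bounded below and has a
bounded Hessian, and it needs no convexity or spectral gap. As an example, in a
Gaussian problem with $m$ equally and strongly informed directions in $\bbR^d$, a
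stationary preconditioned Crank--Nicolson run of length $\cO(md)$ locates these
directions to fixed accuracy, however small the noise.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Bayesian inverse problem with a Gaussian prior, the data often constrain
only a few directions of the parameter. The preconditioned Crank--Nicolson (pCN)
algorithm \cite{cotter} is stable under mesh refinement, but these few
directions force it to take small steps in all the others. DILI proposals
\cite{dili}, and the related proposals of \cite{rs}, avoid this by using separate
step sizes on a likelihood-informed subspace \cite{lis}. The subspace is usually
computed from derivatives of the forward model; see \cite{cuitong} for an error
analysis and \cite{cds} for a multilevel construction.

Beskos, Jasra, Law, Marzouk and Zhou \cite{source} proposed to compute it from an
empirical covariance instead, and called the result a cLIS. Their multilevel
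sequential Monte Carlo (SMC) sampler collects more samples than the dimension
$d_\ell$ at each level $\ell$ up to a cut-off $\ell^*$, and then freezes the
subspace. The sample size is motivated by theory for independent samples,
although their Figure 1 shows that strongly correlated samples also work. The
cut-off is held fixed, and a more careful choice is mentioned as a possibility in
\cite[Section 4.4.5]{source}. We ask how cheap such a construction can be made.

The difficulty is that decorrelated samples are expensive until the proposal has
been learned. Covariance adaptation goes back to \cite{haario}, and the closest
finite-time analyses that we know of require the chain to mix. Kook and Zhang
\cite{kook} assume a Poincar\'e inequality and a spectral gap. Hird, Maire and
Negrea \cite{hird} assume a Wasserstein contraction. Iterative rounding
algorithms \cite{lv,jllv,lpst} alternate between sampling and rescaling, as we
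will, but they rely on mixing for log-concave targets at each iteration. Recent
gradient-free constructions of the informed subspace include
\cite{polette,wang}. We are not aware of an earlier lower bound on the cost of
learning a DILI proposal.

We prove the following.
\begin{enumerate}
\item Suppose that the negative log-likelihood is bounded below and has a bounded
Hessian. Then the covariance of the increments of a short stationary run, with
suitably small steps, is bounded below in all directions at once
(Proposition~\ref{prop:cov}). A multilevel iteration of this estimate returns a
proposal that dominates an explicit multiple of the Hessian-informed one
(Theorem~\ref{thm:upper}). It takes one posterior draw for each doubling of the
step scale, and it needs scalar bounds on the effective dimension and the
truncation error.
\item Suppose that $m\ge2$ directions of strength $\lambda\ge3$ are hidden among
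$p\ge100m$ coordinates of a Gaussian target. After $n$ yes/no questions about the
likelihood, every procedure returns, in the worst case, a proposal with mixing
time at least $c\,m\lambda\exp(-64n/(mp))$. This remains true if it is given
$p/8$ posterior draws for free, and an exact likelihood value counts as
$\log(\lambda p)$ questions (Theorem~\ref{thm:lower}).
\item The two bounds match for linear Gaussian problems
(Theorem~\ref{thm:minimax}). In the multilevel class defined there, mixing time
$t$ costs of order $mp_*$ steps, where $p_*=(m/(\gamma^2t))^{1/\alpha}$, provided
that $t/m$ and $p_*/m$ are large and the dimension is at least $p_*$. The upper
bound uses $\cO(\log p_*)$ posterior draws. For $t\asymp m$ these can be replaced
by a number of further steps that is polynomial in $m\log(2/\gamma)$. The
cut-off needed for $t\asymp m$ at small noise is
$d_{\ell^*}\asymp\gamma^{-2/\alpha}$.
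\end{enumerate}
For comparison, at fixed $m$ the worst-case mixing time of pCN in this class has
order $\gamma^{-2}$. Spacing $d_{\ell^*}$ pCN samples one mixing time apart
therefore costs $\gamma^{-2-2/\alpha}$ steps, against the optimal
$\gamma^{-2/\alpha}$.

We count likelihood evaluations and ignore linear algebra. The lower bound
concerns the proposals \eqref{eq:prop}, not arbitrary samplers. The constants in
the proofs are far too large to serve as tuning advice.

Section~\ref{sec:setup} describes the model and the algorithm, which is analyzed
in Section~\ref{sec:theory}. Section~\ref{sec:lower} proves the lower bound, and
Section~\ref{sec:cost} combines the two. Section~\ref{sec:examples} treats two
single-level examples. Four lemmas on the Metropolis kernel are proved in the
appendix.

\section{Model and Approach}
\label{sec:setup}

\subsection{Model}

We use whitened coordinates, so that the prior is $\mu=N(0,I)$ on $\bbR^d$ and
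the posterior is
\[
\pi(du)\propto e^{-\Phi(u)}\mu(du).
\]
The coordinates are ordered from coarse to fine, as in a Karhunen--Lo\`eve or
Brownian bridge expansion, and level $\ell$ consists of the first $d_\ell$ of
them. Let $\Pi_p$ project onto the first $p$ coordinates, let
$\Pi_p^\perp=I-\Pi_p$, and let $[B]_p$ be the leading $p\times p$ block of a
matrix $B$. We write $|x|_B^2=x^\top Bx$, $\|\cdot\|$ for the operator norm,
$\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order.
The positive constants $c,C$ may change from line to line and are absolute unless
stated otherwise. None depends on $d$.

For $0\preceq S\preceq I$, let $K_S$ be the kernel that proposes
\begin{equation}\label{eq:prop}
u'=(I-S)^{1/2}u+S^{1/2}\xi,\qquad \xi\sim N(0,I),
\end{equation}
and accepts with probability $\min\{1,e^{\Phi(u)-\Phi(u')}\}$. The proposal
kernel $Q_S$ is reversible for $\mu$, so $K_S$ is reversible for $\pi$. Scalar
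$S$ gives pCN. The family also contains the proposals of
\cite[Section 4.3]{source}, centred at the prior mean. We put
$D=I-(I-S)^{1/2}$, which commutes with $S$ and satisfies $0\preceq D\preceq S$.

\subsection{Algorithm and Estimator}
\label{ssec:alg}

Given a run $(X_t)$ of $K_S$, a lag $\tau$ and a sample size $N$, define
\begin{equation}\label{eq:V}
\Delta_i=X_{i\tau}-X_{(i-1)\tau},\qquad
\widehat V=\frac1N\sum_{i=1}^N\Delta_i\Delta_i^\top .
\end{equation}
The algorithm takes a schedule, indexed by $0\le k\le L$, of scales
$s_k=2^ks_0\in(0,1]$, numbers $\kappa_k\ge1$ and dimensions $1\le p_k\le d$. It
also uses absolute constants $\Lambda,\varepsilon,C_0$, fixed in the proof of
Theorem~\ref{thm:upper}. Set $S_0=(\varepsilon s_0/\kappa_0)I$. For
$k=0,\dots,L-1$:
\begin{enumerate}
\item Draw $X_0\sim\pi$, independently of the past, and run $K_{S_k}$ for
$\tau_kN_k$ steps, where
\[
\tau_k=\lceil\Lambda\kappa_k/\varepsilon\rceil,\qquad
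N_k=\lceil C_0\,p_k\log(2+\kappa_k/p_k)\rceil .
\]
\item Compute $V_k=[\widehat V]_{p_k}$ and set
\begin{equation}\label{eq:update}
W_k=\begin{pmatrix}V_k(I+V_k/s_k)^{-1}&0\\0&s_kI\end{pmatrix},\qquad
S_{k+1}=\frac12S_k+\frac{\varepsilon}{2\kappa_k}W_k .
\end{equation}
\end{enumerate}
The output is $S_L$. As in \cite{source}, a covariance is estimated only on the
coarse coordinates and pCN is used on the rest. Here the cut-off $p_k$ may grow
with the step size. The algorithm learns about $\Phi$ only through the states of
the chain. Section~\ref{sec:cost} shows how to dispense with the $L$ posterior
draws in linear problems.

\subsection{Cost and Efficiency}

Let $\bar K_S=(\mathrm{Id}+K_S)/2$. We measure the quality of $S$ by the
warm-start mixing time
\[
\tmix(S)=\inf\big\{t\in\mathbb N:\ \|\nu\bar K_S^t-\pi\|_{\rm TV}\le\tfrac14
\text{ whenever }\chi^2(\nu\,|\,\pi)\le1\big\}.
\]
A \emph{procedure with budget $(M,n_1,n_2)$} is any measurable, randomized,
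adaptive rule that returns a matrix $0\preceq S\preceq I$ after using at most $M$
independent draws from $\pi$, $n_1$ yes/no questions about $\Phi$, and $n_2$
exact values of $\Phi$. A Metropolis step is one yes/no question, whatever its
proposal or temperature.

\section{Theoretical results}
\label{sec:theory}

We make the following assumption on the likelihood.
\begin{itemize}
\item[({\bf A1})] $\Phi$ is $C^2$ and bounded below, and there is a matrix
$H\succeq0$ with $-H\preceq\nabla^2\Phi(u)\preceq H$ for all $u$.
\end{itemize}
The algorithm does not know $H$. Let $\Sigma$ be the covariance of $\pi$, and let
$R$ be the sum of the positive eigenvalues of $\bbE_\pi[uu^\top]-I$. If
$\Sigma\preceq I$, as is assumed in \cite{source}, then $R\le|\bbE_\pi u|^2$.
Define
\begin{gather*}
J=I+H,\qquad T_s=(H+s^{-1}I)^{-1},\qquad y(S)=\tr(HS)+(1+R)\|S\|,\\
\kappa(s)=1+sR+\tr\big(H(\Sigma^{-1}+s^{-1}I)^{-1}\big).
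\end{gather*}
By Lemma~\ref{lem:good}, the stationary rejection rate of $K_S$ is at most
$y(S)^{1/2}$. The number $\kappa(s)$ is an effective dimension at scale $s$. For
a quadratic $\Phi$ with Hessian $H$ it is at most $1+R+\operatorname{rank}H$. It
can be much larger when the posterior is wide in directions of high curvature.
The schedule is required to satisfy the following.
\begin{itemize}
\item[({\bf A2})] $s_0\tr H\le\kappa_0$, and for all $k$ for which the terms are
defined,
\[
\kappa_k\ge\kappa(s_k),\qquad \kappa_k\le\kappa_{k+1}\le2\kappa_k,\qquad
s_k\tr(H\Pi_{p_k}^\perp)\le\kappa_k .
\]
\end{itemize}

The first result uses the small-ball method \cite{km}, which was applied to
linear time series without mixing in \cite{simchowitz}, together with a net
obtained by random rounding \cite{livshyts}. The new ingredient is the
small-ball estimate for Metropolis chains in Lemma~\ref{lem:slab}.

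\begin{proposition}\label{prop:cov}
There are absolute constants $c_0\in(0,1]$ and $\tau_0$, and for each
$\Lambda\ge1$ a constant $C_\Lambda$, with the following property. Assume (A1).
Let $0\prec S\preceq I$, $0<s\le1$, $1\le p\le d$, and
\[
\tau\ge\tau_0,\qquad\tau\|S\|\le2\Lambda s,\qquad
N\ge C_\Lambda\,p\log(2+\kappa(s)/p).
\]
Run $K_S$ from $X_0\sim\pi$. Then, with probability at least
$0.98-576\,y(S)^{1/2}$,
\[
[\widehat V]_p\succeq c_0[T]_p,\qquad\text{where }T=(J+(\tau S)^{-1})^{-1}.
\]
\end{proposition}

\begin{proof}
We may assume $y(S)\le1$. Take $G$ from Lemma~\ref{lem:good} and $\delta$ from
Lemma~\ref{lem:slab}, and set $\tau_0=\delta^{-2}$. Let
$V=\bbE\Delta_1\Delta_1^\top$, and let $Y_i\in\bbR^p$ be $[T]_p^{-1/2}$ applied
to the first $p$ coordinates of $\Delta_i$. Then
$\bbE|Y_i|^2=\tr([T]_p^{-1}[V]_p)$ is the trace of $T^{-1/2}VT^{-1/2}$ over the
$p$-dimensional range of $T^{1/2}\Pi_p$. It is therefore at most the sum of the
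$p$ largest eigenvalues of
\[
V^{1/2}T^{-1}V^{1/2}=V^{1/2}HV^{1/2}+V+V^{1/2}(\tau S)^{-1}V^{1/2}.
\]
By Lemma~\ref{lem:incr} this sum is at most $v:=8\Lambda(\kappa(s)+p)$. By
Markov's inequality, with probability at least $0.99-576\,y(S)^{1/2}$,
\begin{equation}\label{eq:ev1}
\sum_i|Y_i|^2\le100Nv,\qquad\#\{i:X_{(i-1)\tau}\notin G\}\le N/8 .
\end{equation}

Let $h^2=\delta^2/(12800v)$, so that $h\sqrt p\le1/2$, and let
$\mathcal N=\{z'\in h\mathbb Z^p:1/2\le|z'|\le3/2\}$. Comparing volumes gives
$|\mathcal N|\le(9/(h\sqrt p))^p$. For $z'\in\mathcal N$ we can write
$z'\cdot Y_i=|z'|\,a\cdot\Delta_i$ with $a^\top Ta=1$. By Lemma~\ref{lem:slab},
outside an event of probability $|\mathcal N|2^{-N}$,
\begin{equation}\label{eq:ev2}
\#\{i:X_{(i-1)\tau}\in G,\ |z'\cdot Y_i|\le\delta/2\}<N/2
\quad\text{for all }z'\in\mathcal N .
\end{equation}
For large $C_\Lambda$ we have $|\mathcal N|2^{-N}\le0.01$.

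Suppose that \eqref{eq:ev1} and \eqref{eq:ev2} hold, and let $|z|=1$. Round the
coordinates of $z$ to adjacent points of $h\mathbb Z$, independently and without
bias. The result $z'$ lies in $\mathcal N$, and the mean of
$((z'-z)\cdot Y_i)^2$ is at most $h^2|Y_i|^2$. Hence some $z'\in\mathcal N$ has
$\sum_i((z'-z)\cdot Y_i)^2\le N\delta^2/128$. For this $z'$, at most $N/8$
indices have $|(z'-z)\cdot Y_i|>\delta/4$. So at least $N/4$ indices have
$|z\cdot Y_i|\ge\delta/4$, and $N^{-1}\sum_i(z\cdot Y_i)^2\ge\delta^2/64=:c_0$.
\end{proof}

A single run may stay in an unrepresentative region, so a fixed fraction of the
stages may fail. The proof below shows that the algorithm recovers from these
failures without repeating any stage. Fix $\theta=10^{-11}$.

\begin{theorem}\label{thm:upper}
Assume (A1--2). The algorithm of Section~\ref{ssec:alg} uses $L$ posterior draws
and at most
\[
C\sum_{k<L}\kappa_k\,p_k\log(2+\kappa_k/p_k)
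\]
Metropolis steps. Its output satisfies $\|S_L\|\le\theta/\kappa_L$. For every
$\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{eq:out}
S_L\succeq\frac{c\,\eta^4}{\kappa_L}\,(H+s_L^{-1}I)^{-1},\qquad
y(S_L)\le\theta/\eta .
\end{equation}
\end{theorem}

\begin{proof}
Set $\sigma_*=c_0/32$, $\Lambda=256/\sigma_*$,
$\varepsilon=\min\{\theta/(1300\Lambda),1/\tau_0\}$ and $C_0=C_\Lambda$. The
cost bound is immediate. Since $W_k\preceq s_kI$ and $s_k/\kappa_k$ is
nondecreasing, induction gives
$0\prec S_k\preceq(\varepsilon s_k/\kappa_k)I$. Thus
\[
\tau_k\ge\tau_0,\qquad\tau_k\|S_k\|\le2\Lambda s_k,\qquad
(1+R)\|S_k\|\le\varepsilon .
\]
Write $\bbE_k$ for expectation given the stages before $k$.

\emph{Step 1: the trace.} Let $x_k=\tr(HS_k)$. Then $x_0\le\varepsilon$ and
$x_{k+1}=x_k/2+Z_k$, where $Z_k=\varepsilon\tr(HW_k)/(2\kappa_k)$. With
$\Pi=\Pi_{p_k}$, Lemma~\ref{lem:incr} and (A2) give
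\[
\bbE_k\tr(HW_k)\le2\bbE_k|\Delta_1|_H^2+2\bbE_k|\Pi^\perp\Delta_1|_H^2
+s_k\tr(H\Pi^\perp)\le(16\Lambda+8\Lambda+1)\kappa_k .
\]
Hence $\bbE_kZ_k\le13\Lambda\varepsilon\le\theta/100$, whatever the past, and
$\bbE x_k\le\theta/50$ for all $k$.

\emph{Step 2: progress in one stage.} Let $\sigma_k$ be the largest number with
$S_k\succeq\sigma_k(\varepsilon/\kappa_k)T_{s_k}$. Then $\sigma_0\ge1$. Since
$T_{s_{k+1}}/\kappa_{k+1}\preceq2T_{s_k}/\kappa_k$, we always have
$\sigma_{k+1}\ge\sigma_k/4$.

Call stage $k$ successful if the conclusion of Proposition~\ref{prop:cov} holds
for it. When $x_k\le\theta$, this has conditional probability at least $0.9$. We
have $J\preceq T_{s_k}^{-1}$ and $\tau_kS_k\succeq\Lambda\sigma_kT_{s_k}$, so
success implies
\[
V_k\succeq g\,[T_{s_k}]_{p_k},\qquad g=\tfrac12c_0\min\{1,\Lambda\sigma_k\}.
\]
The map $B\mapsto B(I+B/s_k)^{-1}$ is operator monotone and
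$T_{s_k}\preceq s_kI$. Therefore
\[
W_k\succeq\tfrac g2\big(\Pi T_{s_k}\Pi+\Pi^\perp T_{s_k}\Pi^\perp\big)
\succeq\tfrac g4T_{s_k},
\]
and $\sigma_{k+1}\ge g/16=\min\{\sigma_*,256\sigma_k\}$. In terms of
$U_k=\max\{1,\sigma_*/\sigma_k\}^{1/4}$, we have shown that
$U_{k+1}\le\sqrt2\,U_k$ always, and that $U_{k+1}\le1+U_k/4$ after a success.

\emph{Step 3: a Lyapunov function.} Let $\Psi_k=U_k(x_k+\theta/10)$. If
$x_k>\theta$, then
\[
\bbE_k\Psi_{k+1}\le\sqrt2\,U_k(x_k/2+0.11\,\theta)\le0.9\,\Psi_k .
\]
If $x_k\le\theta$, then
\[
\bbE_k\Psi_{k+1}\le\Big(1+\frac{U_k}4+\frac{\sqrt2\,U_k}{10}\Big)
\Big(\frac{x_k}2+\frac\theta{10}\Big)+\frac{\sqrt2\,U_k\theta}{100}
\le0.6\,\theta+0.9\,\Psi_k .
\]
As $\Psi_0\le\theta$, it follows that $\bbE\Psi_L\le6\theta$ and
$\bbE U_L\le60$. By Markov's inequality, with probability at least $1-\eta$ we
have both $U_L\le120/\eta$ and $x_L\le\theta/(25\eta)$. These imply
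\eqref{eq:out}.
\end{proof}

Under (A1) alone the learned kernel may still be slow to cross between modes.
Under convexity we obtain a mixing time.

\begin{corollary}\label{cor:mix}
Assume (A1--2), and that $I+\nabla^2\Phi\succeq J/\omega$ everywhere for some
$\omega\ge1$. With probability at least $0.95$,
$\tmix(S_L/\omega)\le C\omega^2\kappa_L/s_L$.
\end{corollary}

\begin{proof}
Take $\eta=1/20$ in Theorem~\ref{thm:upper}, note that $T_s\succeq sJ^{-1}$ for
$s\le1$, and apply Lemma~\ref{lem:mix} with $\zeta=1/4$.
\end{proof}

\section{A Lower Bound for Likelihood-Informed Proposals}
\label{sec:lower}

\subsection{Setting}

Let $E$ be a set of $p$ coordinates, with span $\bbR^E$, and suppose throughout
this section that $m\ge2$, $p\ge100m$ and $\lambda\ge3$. The class
$\cH(m,\lambda,E)$ consists of the targets with $\Phi(u)=\frac12u^\top Hu$ and
$H=H_0+H_1$, where
\begin{itemize}
\item $H_0$ and $H_1$ are positive semidefinite, with ranges in $\bbR^E$;
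\item $H_0$ has rank $m$ and its nonzero eigenvalues lie in $[\lambda,9\lambda]$;
\item $\tr H_1\le2$.
\end{itemize}
These targets have $\tr H\le10m\lambda$ and, by Weyl's inequality,
$\tr(HJ^{-1})\le m+2\le2m$.

\subsection{Mixing Time and Alignment}

We first show that a fast proposal must be aligned with the informed subspace.
This includes proposals that compensate for a low acceptance rate with long
steps. Let $F_S$ be spanned by eigenvectors of $S$ for its $d-m$ largest
eigenvalues, with ties resolved measurably. We write $\Pi_F$ for the orthogonal
projection onto a subspace $F$.

\begin{lemma}\label{lem:slow}
Consider a target in $\cH(m,\lambda,E)$, a matrix $0\preceq S\preceq I$ and a
subspace $F\subseteq F_S$. Let $w$ be the $(\lfloor m/2\rfloor+1)$-th largest
eigenvalue of $H_0^{1/2}\Pi_FH_0^{1/2}$. Then $\tmix(S)\ge c\,m\max\{1,w\}$.
\end{lemma}

\begin{proof}
Let $\Theta=D/2$ and $B=H_0^{1/2}\Theta H_0^{1/2}$, and let $b_1\ge\dots\ge b_m$
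be the eigenvalues of $B$ on the range of $H_0$. Under $\mu(du)Q_S(u,du')$, the
vectors $v=(u+u')/2$ and $v'=(u'-u)/2$ are independent, with laws $N(0,I-\Theta)$
and $N(0,\Theta)$. Also
\[
\min\{e^{-\Phi(u)},e^{-\Phi(u')}\}
\le\exp\big(-\tfrac12|v|_{H_0}^2-\tfrac12|v'|_{H_0}^2\big).
\]
Weighting by the right-hand side decreases the covariance of $v'$. So for the
stationary chain $K_S$ and any $a\in\bbR^d$,
\[
\bbE\big(a\cdot(X_1-X_0)\big)^2\le4\,|a|_\Theta^2
\Big(\frac{\det J}{\det(I+H_0-B)\det(I+B)}\Big)^{1/2}.
\]
Here $\det J\le e^2\det(I+H_0)$. Since $B\preceq H_0/2$ and $\lambda\ge3$, the
$i$-th largest eigenvalue of $(I+H_0)^{-1/2}B(I+H_0)^{-1/2}$ is at most
$\min\{1/2,b_i/4\}$. For all $b\ge0$ we have
$(1-\min\{1/2,b/4\})(1+b)\ge1+b/4$. Hence
\begin{equation}\label{eq:jump}
\bbE\big(a\cdot(X_1-X_0)\big)^2\le11\,|a|_\Theta^2\prod_{i=1}^m(1+b_i/4)^{-1/2}.
\end{equation}

We make two choices of $a$. First take $a=H_0^{1/2}z$, where $z$ is a unit
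eigenvector for $b_m$ in the range of $H_0$. Then \eqref{eq:jump} is at most
$11b_m(1+b_m/4)^{-m/2}\le88/m$, by Bernoulli's inequality. Next let $\vartheta$
be the $(m+1)$-th smallest eigenvalue of $\Theta$. Counting dimensions gives a
unit vector $a\in\ker H_0$ with $|a|_\Theta^2\le\vartheta$. Moreover
$\Theta\succeq\vartheta\Pi_F$, so $b_i\ge\vartheta w$ for
$i\le\lfloor m/2\rfloor+1$. Now \eqref{eq:jump} is at most
$11\vartheta/(1+m\vartheta w/16)\le176/(mw)$. For both choices,
$J\preceq3(I+H_0)$ gives $\operatorname{Var}_\pi(a\cdot u)\ge1/4$.

Let $\nu=\pi(\,\cdot\mid a\cdot u>0)$, so that $\chi^2(\nu\,|\,\pi)=1$. The set
$\{a\cdot u<-1/8\}$ has $\pi$-probability at least $0.4$. If $t=\tmix(S)$ is
finite, its probability under $\nu\bar K_S^t$ is thus at least $0.15$. So the
stationary chain $\bar K_S$ satisfies $\bbE(a\cdot(X_t-X_0))^2\ge c$. By the
spectral theorem and $1-x^t\le t(1-x)$ on $[0,1]$, this expectation is at most
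$t$ times the left-hand side of \eqref{eq:jump}. The claim follows.
\end{proof}

\subsection{The Cost of Alignment}

The next proof counts answer strings, as in lower bounds for comparison-based
optimization \cite{tg}. It handles exact values by adding a small Gaussian
perturbation to the unknown, a device familiar from sparse recovery \cite{pw}.

\begin{theorem}\label{thm:lower}
For every procedure with budget $(M,n_1,n_2)$ and $M\le p/8$, there is a target
in $\cH(m,\lambda,E)$ for which, with probability at least $0.99$, the output
satisfies
\[
\tmix(S)\ge c\,m\max\Big\{1,\
\lambda\exp\Big(-64\,\frac{n_1+n_2\log(\lambda p)}{mp}\Big)\Big\}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:slow} always gives $\tmix\ge cm$, so we may assume $n_2\le mp$.

\emph{Step 1: a random target.} Let $A$ be an $m\times d$ matrix with independent
$N(0,1)$ entries in the columns $E$ and zeros elsewhere. Let $\Xi$ be an
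independent standard Gaussian element of the space of symmetric matrices on
$\bbR^E$, with the Frobenius inner product. Put
\[
H_0=\frac{4\lambda}pA^\top A,\qquad H_1=\frac1p\Pi_{\bbR^E}+\sigma\Xi,\qquad
\sigma=\frac1{10p^2}.
\]
Let $\Omega$ be the event that the $m$ singular values of $A$ lie in
$[\sqrt p/2,3\sqrt p/2]$ and that $\|\Xi\|_F\le10p$. On $\Omega$ the target
belongs to $\cH(m,\lambda,E)$. The singular values are within $\sqrt m+x$ of
$\sqrt p$ with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{ds}.
Together with Markov's inequality for $\|\Xi\|_F^2$, this gives
$\mathbb P(\Omega)\ge0.98$.

For a fixed subspace $F\subseteq\bbR^E$ of dimension at least $p-m-M$, let
$\Gamma_F=(4/p)A\Pi_FA^\top$. Then
\begin{equation}\label{eq:neg}
\bbE(\det\Gamma_F)^{-x}\le1\qquad\text{for }0\le x\le p/8 .
\end{equation}
Indeed, $\det(A\Pi_FA^\top)$ is a product of $m$ independent $\chi^2_f$
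variables, each with $f\ge0.85p$. For $j=\lceil p/8\rceil$ we have
$\bbE(\chi_f^2)^{-j}=\prod_{i=1}^j(f-2i)^{-1}\le(4/p)^j$. Jensen's inequality
now gives \eqref{eq:neg}.

Let $U$ be the $d\times M$ matrix of posterior draws, which we give to the
procedure at the start. Define $w$ as in Lemma~\ref{lem:slow}, with
\[
F=F_S\cap\bbR^E\cap(\operatorname{range}U)^\perp .
\]
This subspace has dimension at least $p-m-M$. For $\eta\in(0,1]$ we will bound
$\mathbb P(\Omega,\ w\le\eta\lambda)$. Fix the random seed of the procedure. Fix
also one of the $2^{n_1}$ strings of yes/no answers, and run the procedure with
these answers, whether or not they are true. On inconsistent histories it may be
defined arbitrarily.

\emph{Step 2: the posterior draws.} On $\Omega$ we have
$\det J\le e^2(10\lambda)^m\le(30\lambda)^m$. So the density of $U$ with respect
to $\mu^{\otimes M}$ is at most
\[
(30\lambda)^{mM/2}\exp\big(-\tfrac12\tr(U^\top H_0U)\big).
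\]
After inserting this weight, we may treat $U$ as having law $\mu^{\otimes M}$,
independent of $(A,\Xi)$. We then enlarge $\Omega$ to
$\{\|H_0\|\le9\lambda\}$.

\emph{Step 3: the exact values.} Each value of $\Phi$ is a linear functional of
$H$. Apply Gram--Schmidt, and replace any redundant query by a new direction. The
values can then be recovered from $z_i=\langle B_i,H_0+\sigma\Xi\rangle$,
$i\le n_2$, where the $B_i$ are orthonormal symmetric matrices on $\bbR^E$ and
$B_i$ is a function of $(U,z_1,\dots,z_{i-1})$. Given these variables and $A$, the
law of $z_i$ is $N(\langle B_i,H_0\rangle,\sigma^2)$. Its mean has modulus at
most $h=9\lambda\sqrt m$. So its density with respect to $N(0,\sigma^2+h^2)$ is
at most $(e(1+h^2/\sigma^2))^{1/2}\le(\lambda p)^4$. At the price of a factor
$(\lambda p)^{4n_2}$, we may therefore treat $(U,z)$ as independent of $A$.

\emph{Step 4: the remaining probability.} Condition on $(U,z)$, which determines
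$F$. Since $F\subseteq\bbR^E$ is orthogonal to the columns of $U$, the matrices
$A\Pi_F$ and $AU$ are independent. The weight in Step 2 depends only on $AU$. The
nonzero eigenvalues of $H_0^{1/2}\Pi_FH_0^{1/2}$ are those of $\lambda\Gamma_F$.
Hence $w\le\eta\lambda$ and $\|H_0\|\le9\lambda$ imply
$\det\Gamma_F\le(81\eta)^{m/2}$. By \eqref{eq:neg}, this last event has
conditional probability at most $(81\eta)^{mp/16}$. Again by \eqref{eq:neg},
\[
\bbE\exp\big(-\tfrac12\tr(U^\top H_0U)\big)=\bbE\det(I+H_0)^{-M/2}
\le\lambda^{-mM/2}.
\]
Multiplying these bounds, summing over the strings and averaging over the seed,
we obtain
\[
\mathbb P(\Omega,\ w\le\eta\lambda)\le
2^{n_1}(\lambda p)^{4n_2}(2430\,\eta)^{mp/16}.
\]
For $\eta=\frac1{5000}\exp(-64(n_1+n_2\log(\lambda p))/(mp))$ this is at most
$2^{-25}$. So for some target arising on $\Omega$ we have $w>\eta\lambda$ with
probability at least $0.99$. Now apply Lemma~\ref{lem:slow}.
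\end{proof}

\section{Multilevel Cost}
\label{sec:cost}

For $m\ge2$, $\gamma\in(0,1]$ and $\alpha>0$, let $\cC(m,\gamma,\alpha)$ consist
of the targets with $\Phi(u)=\frac12u^\top Hu-g^\top u$, where $H\succeq0$,
$g\in\operatorname{range}H$, and
\begin{equation}\label{eq:class}
\tr(HJ^{-1})\le2m,\qquad|J^{-1}g|^2\le2m,\qquad
\tr(H\Pi_p^\perp)\le\frac{m}{\gamma^2(1+p)^{\alpha}}\quad(0\le p\le d).
\end{equation}
A linear forward map $\mathcal G$ observed in $N(0,\gamma^2I)$ noise has
$H=\gamma^{-2}\mathcal G^\top\mathcal G$. The first condition bounds the
effective dimension. The second bounds the squared norm of the posterior mean,
whose average over data from the model is $\tr(HJ^{-1})$. The third says that
$\|\mathcal G-\mathcal G\Pi_p\|_F^2\le m(1+p)^{-\alpha}$. For these targets
$\kappa(s)\le5m$ whenever $s\le1$.

\begin{theorem}\label{thm:minimax}
In this statement the constants depend only on $\alpha$. For (i) and (ii), let
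$p_*=(m/(\gamma^2t))^{1/\alpha}$ and suppose that $t\ge Cm$ and $Cm\le p_*\le d$.
\begin{itemize}
\item[(i)] With a schedule depending only on $m,\gamma,\alpha,t,d$, the algorithm
of Section~\ref{ssec:alg} uses at most $C\log p_*$ posterior draws and $Cmp_*$
Metropolis steps. For every target in $\cC(m,\gamma,\alpha)$ it achieves
$\tmix\le t$ with probability at least $0.9$.
\item[(ii)] For every procedure with budget
$(cp_*,\ cmp_*,\ cmp_*/\log(2/\gamma))$, there is a target in
$\cC(m,\gamma,\alpha)$ for which $\tmix>t$ with probability at least $0.99$.
\item[(iii)] For every $d$, there is a procedure that uses no posterior draws and
at most
\[
Cm\gamma^{-2/\alpha}+C\big(m\log(2/\gamma)\big)^{C}
\]
Metropolis steps, with tempered likelihoods. For every target in
$\cC(m,\gamma,\alpha)$ it achieves $\tmix\le Cm$ with probability at least $0.9$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Given a final scale $s_L\in[\gamma^2,1]$, choose $L$ so that
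$s_0\in(\gamma^2/2,\gamma^2]$, and set
\begin{equation}\label{eq:sched}
\kappa_k=5m,\qquad p_k=\min\{d,\lceil(s_k/\gamma^2)^{1/\alpha}\rceil\}.
\end{equation}
Then (A2) follows from \eqref{eq:class}. We have
$p\log(2+5m/p)\le C(p+\sqrt{mp})$. Summing geometric series, the number of steps
is at most
\begin{equation}\label{eq:steps}
Cm\big(\bar p+\sqrt{m\bar p}\,\big),\qquad\bar p=(s_L/\gamma^2)^{1/\alpha}.
\end{equation}
Corollary~\ref{cor:mix} with $\omega=1$ gives $\tmix(S_L)\le C_1m/s_L$ with
probability at least $0.95$, for some $C_1\ge1$. Take $s_L=C_1m/t$.

(ii) Let $\lambda=C_2t/m$, with $C_2$ a large absolute constant. Let
$p=\lfloor(10\lambda\gamma^2)^{-1/\alpha}\rfloor$ and $E=\{1,\dots,p\}$. Then
$p\asymp p_*$, $100m\le p\le d$ and $\log(\lambda p)\le C\log(2/\gamma)$. Since
$10m\lambda\le m\gamma^{-2}p^{-\alpha}$, we have
$\cH(m,\lambda,E)\subseteq\cC(m,\gamma,\alpha)$. If the constant in the budget is
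small, then $M\le p/8$ and the exponential factor in Theorem~\ref{thm:lower} is
at least $e^{-1}$. The resulting lower bound exceeds $t$ by the choice of $C_2$.

(iii) We produce the draws by annealing with the kernels already learned, in the
manner of \cite{lv}. For $0\le\beta\le1$ let $\pi_\beta\propto e^{-\beta\Phi}\mu$
and $\psi(\beta)=\log\mu(e^{-\beta\Phi})$. The covariance of $\pi_\beta$ is
$\Sigma_\beta=(I+\beta H)^{-1}$, and its mean $\bar u_\beta=\beta\Sigma_\beta g$
satisfies $|\bar u_\beta|^2\le2m$. So $\beta\Phi$ satisfies \eqref{eq:class} with
$\gamma^2/\beta$ in place of $\gamma^2$. Moreover
\[
\psi''(\beta)=\tfrac12\tr\big((H\Sigma_\beta)^2\big)
+\beta^{-2}|\bar u_\beta|_{\Sigma_\beta}^2
\le3m\min\{\beta^{-2},(1+\tr H)^2\}.
\]
Pinsker's inequality then gives
$\|\mu-\pi_\beta\|_{\rm TV}\le\beta\sqrt m\,(1+\tr H)$. For
$\beta\le\beta'\le\min\{1,\beta(1+\frac1{2m})\}$ we also get
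\begin{equation}\label{eq:chi}
1+\chi^2(\pi_\beta\,|\,\pi_{\beta'})
=e^{\psi(2\beta-\beta')+\psi(\beta')-2\psi(\beta)}\le e^{3m/(2m-1)^2}\le2 .
\end{equation}

Let $q=\lceil C\log(m/\gamma)\rceil$, $\eta=1/(100q)$, $\zeta=1/(300mq^3)$, and
$\beta_j=2^{j-q}$ for $0\le j\le q$. For large $C$ we have $\beta_0\le\gamma^2$
and $\|\mu-\pi_{\beta_0}\|_{\rm TV}\le\zeta$. For $j=0,\dots,q$ in turn, apply
the algorithm to $\pi_{\beta_j}$ with final scale $1$, and call the output
$S^{(j)}$. If $\beta_j\le\gamma^2$, use $L=0$ and $\kappa_0=5m$. Otherwise use
\eqref{eq:sched} with $\gamma^2/\beta_j$ in place of $\gamma^2$. By
\eqref{eq:steps}, these runs take at most $C(m\gamma^{-2/\alpha}+m^2)$ steps in
total, and they need at most $q^2$ draws.

Suppose first that the draws are exact. With probability at least $0.99$, all of
$S^{(0)},\dots,S^{(q-1)}$ satisfy \eqref{eq:out} for their targets. With
probability at least $0.95$, $\tmix(S^{(q)})\le Cm$.

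If $S^{(j)}$ satisfies \eqref{eq:out}, then for each target $\pi_\beta$ with
$\beta\in[\beta_j,\beta_{j+1}]$ we have $S^{(j)}\succeq c\eta^4\Sigma_\beta/m$
and $y(S^{(j)})\le1/\eta$. Lemma~\ref{lem:mix} therefore applies to
$10^{-7}\zeta^4\eta\,S^{(j)}$, and gives accuracy $\zeta$ in
$Cm\zeta^{-9}\eta^{-5}$ steps. Divide each interval $[\beta_j,\beta_{j+1}]$ into
$2m$ equal parts. Start from a fresh prior draw, and run this many steps at each
successive grid point above $\beta_0$. By \eqref{eq:chi} and the triangle
inequality, this gives a draw from $\pi_{\beta_{j+1}}$ with total variation error
at most $(1+2mq)\zeta\le1/(100q^2)$, conditionally on the past. It uses only
$S^{(0)},\dots,S^{(j)}$.

Use these draws in place of the exact ones. Until the first failure of
\eqref{eq:out}, the two procedures can be coupled to agree, except with
probability $0.01$. The success probability is thus at least $0.93$. The number
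of extra steps is polynomial in $m$ and $q$.
\end{proof}

\begin{remark}[The cut-off level]
Suppose that $S$ depends on $\Phi$ only through $\Phi\circ\Pi_p$, where
$100m\le p\le d/2$, with no limit on the work spent there. Suppose also that
$\lambda=\gamma^{-2}(2p)^{-\alpha}/10\ge3$. Theorem~\ref{thm:lower}, with
$E=\{p+1,\dots,2p\}$ and zero budget, gives a target in $\cC(m,\gamma,\alpha)$
with $\tmix\ge c_\alpha m\gamma^{-2}p^{-\alpha}$ with probability at least
$0.99$. On the other hand pCN achieves $Cm\gamma^{-2}$, by
Corollary~\ref{cor:mix} with $L=0$. In the worst case, a fixed cut-off therefore
gains only a bounded factor over pCN as $\gamma\to0$. Mixing time $\cO(m)$
requires $d_{\ell^*}\gtrsim\gamma^{-2/\alpha}$, and \eqref{eq:sched} shows that
this order suffices.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{The cLIS from One pCN Run}

Proposition~\ref{prop:cov} also applies to the original estimator of
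\cite[Section 4.1]{source}. Let $\widehat\Sigma$ be the sample covariance of
$X_0,X_\tau,\dots,X_{N\tau}$, normalized by $1/N$. Let the columns of
$\widehat P$ be orthonormal eigenvectors of $I-\widehat\Sigma$ for its $m$
largest eigenvalues. We bound the error measure called fidelity in
\cite{source}.

\begin{corollary}\label{cor:pcn}
Assume (A1) with $H=\lambda PP^\top$, where $P\in\bbR^{d\times m}$ has
orthonormal columns and $m\lambda\ge1+R$. Let $\bar\kappa=1+R+\tr(H\Sigma)$. Run
pCN with $S=hI$, $h=\theta/(m\lambda)$, from $X_0\sim\pi$. If
$\tau_0\le\tau\le1/h$ and $N\ge Cd\log(2+\bar\kappa/d)$, then with probability at
least $0.9$,
\[
\frac1m\big\|PP^\top(I-\widehat P\widehat P^\top)\big\|_F^2
\le C\,\frac{\bar\kappa}\tau .
\]
\end{corollary}

\begin{proof}
We have $y(S)\le2\theta$ and $\widehat V\preceq4\widehat\Sigma$. By
Proposition~\ref{prop:cov} with $p=d$ and $s=\Lambda=1$, with probability at
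least $0.97$,
\[
\widehat\Sigma\succeq\tfrac18c_0\tau h\,(I-PP^\top).
\]
By stationarity, $\bbE\tr(P^\top\widehat\Sigma P)\le2\bar\kappa/\lambda$. So with
probability at least $0.95$,
\[
\tr(\widehat P^\top\widehat\Sigma\widehat P)\le\tr(P^\top\widehat\Sigma P)
\le40\bar\kappa/\lambda .
\]
Combine these bounds, and note that
$\|PP^\top(I-\widehat P\widehat P^\top)\|_F^2
=\tr(\widehat P^\top(I-PP^\top)\widehat P)$.
\end{proof}

For a Gaussian target with Hessian $H$ and $R=\cO(m)$, relative error $\epsilon$
thus takes $n=\cO(md/\epsilon^2)$ steps, uniformly in large $\lambda$. By
Lemma~\ref{lem:incr}, the mean square displacement over the whole run is at most
$2nh$ in every unit direction. This tends to zero as $\lambda\to\infty$, while
the uninformed directions have posterior variance $1$. The cLIS is accurate even
though the chain has barely moved.

\subsection{Informed Directions without Decay}

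Consider $\cH(m,\lambda,E)$ with $E=\{1,\dots,d\}$, $m\ge2$ and $d\ge100m$, and
let $Cm\le t\le m\lambda/C$. Take $\kappa_k=5m$, $p_k=d$, $s_L=C_1m/t$ and
$s_0\in(\frac1{4\lambda},\frac1{2\lambda}]$. By Corollary~\ref{cor:mix}, the
algorithm reaches $\tmix\le t$ with probability at least $0.95$. It uses
$\cO(\log(m\lambda/t))$ posterior draws and
\[
\cO\big(md\log(m\lambda/t)\big)
\]
steps. By Theorem~\ref{thm:lower}, this order of yes/no questions is necessary
for any procedure that has at most $d/8$ draws and no exact values. Each doubling
of the speed of the proposal thus costs of order $md$ steps. In
Theorem~\ref{thm:minimax} the logarithm is absent because the early doublings
take place on coarse levels.

\appendix

\section{Technical Results}

We assume (A1) and $0\prec S\preceq I$ throughout, and write $K=K_S$, $Q=Q_S$ and
$y=y(S)$. Let $r(x)$ be the rejection probability at $x$, and let
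$\cE(f)=\langle f,f-Kf\rangle_\pi$. By polarization, (A1) gives
$|v^\top\nabla^2\Phi\,w|\le|v|_H|w|_H$. The measure $\pi$ has Gaussian tails,
which justifies the integrations by parts below. Since
$\bbE_\pi[uu^\top]\preceq(1+R)I$,
\begin{equation}\label{eq:drift}
\bbE_\pi[Duu^\top D]\preceq(1+R)\|S\|\,S .
\end{equation}

Let $a_i\in[0,1]$ be the eigenvalues of $I-D$. In the corresponding basis, the
Hermite polynomial with multi-index $(k_i)$ is an eigenfunction of $Q$ with
eigenvalue $\prod_ia_i^{k_i}\ge0$. Writing
$\min\{x,x'\}=\int_0^\infty\mathbf 1_{x>z}\mathbf 1_{x'>z}\,dz$ then shows that
$K$ is a positive operator on $L^2(\pi)$; see also \cite{rs}.

Finally, $\|K(x,\cdot)-Q(x,\cdot)\|_{\rm TV}\le r(x)$ and
$\|Q(x,\cdot)-Q(x',\cdot)\|_{\rm TV}\le\frac12|x-x'|_{S^{-1}}$. Hence
\begin{equation}\label{eq:overlap}
r(x),r(x')\le\tfrac14,\quad|x-x'|_{S^{-1}}\le\tfrac12
\quad\Longrightarrow\quad\|K(x,\cdot)-K(x',\cdot)\|_{\rm TV}\le\tfrac34 .
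\end{equation}

\begin{lemma}\label{lem:good}
We have $\bbE_\pi r\le y^{1/2}$. There is a closed set $G$ with
$\pi(G^c)\le72y^{1/2}$ such that $r(x+w)\le1/4$ whenever $x\in G$ and
$|w|_J\le1$.
\end{lemma}

\begin{proof}
Integration by parts gives
$\bbE_\pi[\nabla\Phi\nabla\Phi^\top]=\bbE_\pi[\nabla^2\Phi+uu^\top]-I$, so
$\bbE_\pi|\nabla\Phi|_S^2\le y$. Let $f=(d\pi/d\mu)^{1/2}$, and let $(u,u')$ have
law $\mu(du)Q(u,du')$. By symmetry and Cauchy--Schwarz,
\[
(\bbE_\pi r)^2=\big(\tfrac12\bbE|f(u)^2-f(u')^2|\big)^2\le\bbE(f(u)-f(u'))^2 .
\]
Expand $f$ in Hermite polynomials and use
$1-\prod_ia_i^{k_i}\le\sum_ik_i(1-a_i)$. This bounds the right-hand side by
$2\bbE_\mu|\nabla f|_D^2=\frac12\bbE_\pi|\nabla\Phi|_D^2\le y$.

Let $\eta=1/24$. If $y>\eta^2$, take $G=\emptyset$. Otherwise take
\[
G=\{x:\ r(x)\le\eta,\ |\nabla\Phi(x)|_S\le\eta,\ |Dx|_H\le\eta\}.
\]
By \eqref{eq:drift}, $\bbE_\pi|Du|_H^2\le y^2\le y$. Markov's inequality gives
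$\pi(G^c)\le72y^{1/2}$.

Let $x\in G$, $|w|_J\le1$ and $v=S^{1/2}\xi-Dx$. The proposals from $x$ and from
$x+w$ are $x+v$ and $x+w+v-Dw$. By the Hessian bound, the two resulting
increments of $\Phi$ differ by at most
\[
|w|_H|v|_H+|\nabla\Phi(x)\cdot Dw|+|Dw|_H\big(|w|_H+|v|_H+|Dw|_H\big).
\]
Here $|w|\le1$, $|w|_H\le1$ and $\bbE|v|_H\le2\eta$. Since $D^2\preceq S$, we
also have $|\nabla\Phi(x)\cdot Dw|\le\eta$ and $|Dw|_H^2\le\tr(HS)\le\eta^2$. So
the display has mean at most $5\eta$. The map $z\mapsto\min\{1,e^{-z}\}$ is
$1$-Lipschitz, and hence $r(x+w)\le6\eta=1/4$.
\end{proof}

\begin{lemma}\label{lem:incr}
Suppose that $(1+R)\|S\|\le1$ and $\tau\|S\|\le2\Lambda s$, with $\Lambda\ge1$
and $s>0$. For the stationary chain, $V=\bbE[(X_\tau-X_0)(X_\tau-X_0)^\top]$
satisfies
\[
V\preceq2\tau S\preceq4\Lambda sI,\qquad\tr(HV)\le8\Lambda\kappa(s).
\]
\end{lemma}

\begin{proof}
Let $f(u)=a\cdot u$, so that $a^\top Va=2\langle f,f-K^\tau f\rangle_\pi$. As $K$
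is positive, this is at most $2|a|_\Sigma^2$ and at most $2\tau\cE(f)$. Bounding
the acceptance probability by $1$ and using \eqref{eq:drift} gives
$2\cE(f)\le\bbE(a\cdot(S^{1/2}\xi-Du))^2\le2|a|_S^2$. Thus $V\preceq2\Sigma$ and
$V\preceq2\tau S$. It follows that
$V^{1/2}(\Sigma^{-1}+s^{-1}I)V^{1/2}\preceq8\Lambda I$, which is equivalent to
$V\preceq8\Lambda(\Sigma^{-1}+s^{-1}I)^{-1}$.
\end{proof}

The next lemma says that the chain cannot linger in a thin slab. The reason is
local: from each point, on at least one side, the density stays comparable over a
distance much greater than the width of the slab.

\begin{lemma}\label{lem:slab}
There is an absolute $\delta\in(0,1)$ with the following property. Let
$\tau\ge\delta^{-2}$, $T=(J+(\tau S)^{-1})^{-1}$ and $a^\top Ta=1$. For the
stationary chain and every $N$,
\[
\mathbb P\Big(\#\{i\le N:\ X_{(i-1)\tau}\in G,\ |a\cdot\Delta_i|\le\delta\}
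\ge N/2\Big)\le2^{-N}.
\]
\end{lemma}

\begin{proof}
For $l\in\mathbb Z$ let $B_l=\{x:l\delta\le a\cdot x<(l+1)\delta\}$, and write
$\|\cdot\|_2$ for the norm of $L^2(\pi)$. We first show that, for
$f\in L^2(\pi)$,
\begin{equation}\label{eq:slab}
\int_{B_l\cap G}f^2\,d\pi\le C\delta\big(\|f\|_2^2+\tau\cE(f)\big).
\end{equation}
Let $w=Ta$. Then $a\cdot w=1$ and $|w|_J^2+|w|_{S^{-1}}^2/\tau=1$. Put
$n=\lceil2\sqrt\tau\rceil$. For $x\in B_l\cap G$, choose a sign $\epsilon(x)$
with $\epsilon(x)\,w\cdot(x+\nabla\Phi(x))\le0$, and let
$x_j=x+\epsilon(x)jw/n$ for $0\le j\le n$. By (A1), the Lebesgue density of $\pi$
at $x_j$ is at least $e^{-1/2}$ times its value at $x$. For each sign, a point
belongs to at most $\delta n+1\le2\delta n$ of the translates $B_l\pm jw/n$.
Hence, for every measurable $\varphi\ge0$,
\begin{equation}\label{eq:translate}
\int_{B_l\cap G}\sum_{j=0}^n\varphi(x_j)\,\pi(dx)\le7\delta n\int\varphi\,d\pi .
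\end{equation}
Let $\Gamma(x)=\int(f(z)-f(x))^2K(x,dz)$, so that $\int\Gamma\,d\pi=2\cE(f)$. By
Lemma~\ref{lem:good} and \eqref{eq:overlap}, the measures $K(x_{i-1},\cdot)$ and
$K(x_i,\cdot)$ have a common part of mass at least $1/4$. Integrating against it
gives $(f(x_i)-f(x_{i-1}))^2\le8\Gamma(x_i)+8\Gamma(x_{i-1})$. Apply
Cauchy--Schwarz along the path from $x$ to $x_j$, and average over $j$:
\[
f(x)^2\le\frac2{n+1}\sum_{j=0}^nf(x_j)^2+32n\sum_{j=0}^n\Gamma(x_j).
\]
Now \eqref{eq:slab} follows from \eqref{eq:translate} and $n^2\le9\tau$.

Apply \eqref{eq:slab} to $K^\tau f$. The spectrum of $K$ lies in $[0,1]$, where
$z^{2\tau}(1+\tau(1-z))\le1$. So
$\|\mathbf 1_{B_l\cap G}K^\tau f\|_2^2\le C\delta\|f\|_2^2$. Define
\[
\mathcal Pf(x)=\mathbf 1_G(x)\,
\bbE_x\big[\mathbf 1_{\{|a\cdot(X_\tau-x)|\le\delta\}}f(X_\tau)\big].
\]
On $B_l$ we have
$|\mathcal Pf|\le\mathbf 1_GK^\tau(|f|\mathbf 1_{B_{l-1}\cup B_l\cup B_{l+1}})$.
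Summing over $l$ gives $\|\mathcal Pf\|_2^2\le3C\delta\|f\|_2^2$. Fix $\delta$ so
that $\|\mathcal P\|\le1/16$.

Consider the probability that the event being counted occurs at every index in a
given set $\mathcal I$. By the Markov property it equals
$\langle1,O_1\cdots O_N1\rangle_\pi$, where $O_i=\mathcal P$ for $i\in\mathcal I$
and $O_i=K^\tau$ otherwise. It is thus at most $16^{-|\mathcal I|}$. A union
bound over the sets with $|\mathcal I|\ge N/2$ gives $2^N16^{-N/2}=2^{-N}$.
\end{proof}

The last lemma is a conductance argument of the kind used in \cite{ls,alpw}. A
cut-off function is needed because $G$ need not be convex.

\begin{lemma}\label{lem:mix}
Suppose that $I+\nabla^2\Phi\succeq J/\omega$ with $\omega\ge1$, that
$S\succeq bJ^{-1}$ with $0<b\le1$, and that $y\le10^{-7}\zeta^4/\omega$ with
$0<\zeta\le1/4$. If $\chi^2(\nu\,|\,\pi)\le1$ and $t\ge C\omega\zeta^{-5}/b$,
then $\|\nu\bar K_S^t-\pi\|_{\rm TV}\le\zeta$.
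\end{lemma}

\begin{proof}
We use two published results. First, the isoperimetric inequality of \cite{bl}
and the coarea formula give, for Lipschitz $f$,
\begin{equation}\label{eq:cheeger}
\bbE_\pi|f-\operatorname{med}f|\le2\sqrt\omega\;\bbE_\pi|\nabla f|_{J^{-1}} .
\end{equation}
Second, let $0<a<1/2$. Suppose that a lazy reversible kernel has stationary flow
at least $\phi_a(\pi(A)-a)$ out of every set $A$ with $a<\pi(A)\le1/2$, and that
$|\nu(A)-\pi(A)|\le h_a$ whenever $\pi(A)\le a$. Then its total variation error
after $t$ steps from $\nu$ is at most $h_a+(h_a/a)(1-\phi_a^2/2)^t$
\cite[Corollary 1.5]{ls}.

Take $a=\zeta^2/4$. Cauchy--Schwarz allows $h_a=\zeta/2$, and
Lemma~\ref{lem:good} gives $\pi(G^c)\le a/(8\sqrt\omega)$. Let $\rho=\sqrt b/2$.
It suffices to prove that, when $a<\pi(A)\le1/2$,
\begin{equation}\label{eq:flow}
\phi:=\int_AK(x,A^c)\,\pi(dx)\ge\frac{a\rho}{128\sqrt\omega}.
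\end{equation}
We may assume $16\phi\le a/4$. Let $G^+=\{r\le1/4\}$ and
\[
A_1=\{x\in A\cap G^+:K(x,A^c)<\tfrac18\},\qquad
A_2=\{x\in A^c\cap G^+:K(x,A)<\tfrac18\}.
\]
By reversibility, $A_3=G^+\setminus(A_1\cup A_2)$ has $\pi(A_3)\le16\phi$. So
$A_1\cap G$ and $A_2$ both have measure at least $a/2$. Measure distances in
$|\cdot|_J$. By \eqref{eq:overlap}, $A_1$ and $A_2$ are at distance at least
$\rho$. The function
\[
f(x)=\big(1-\operatorname{dist}(x,G)\big)_+
\big(1-\operatorname{dist}(x,A_1)/\rho\big)_+
\]
equals $1$ on $A_1\cap G$ and $0$ on $A_2$. Its first factor vanishes outside
$G^+$, by Lemma~\ref{lem:good}. The gradient of a Lipschitz function vanishes
almost everywhere on each level set, so
$|\nabla f|_{J^{-1}}\le\mathbf 1_{G^c}+\rho^{-1}\mathbf 1_{A_3}$ almost
everywhere. Now \eqref{eq:cheeger} gives $a/2\le a/4+32\sqrt\omega\,\phi/\rho$,
which is \eqref{eq:flow}.
\end{proof}

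\end{document}
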